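# The Worst-Case Cost of Accelerating CQ Algorithms by Deterministic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Summable ("bounded") perturbations, in particular inertial terms, are often added to CQ algorithms to make them faster. We determine when this can improve the worst-case rate, for deterministic rules that access the sets through projections. In infinite dimensions it cannot: for every such rule with summable perturbations and every $\varphi(k)=o(1/k)$, some consistent problem has a squared residual that is not $O(\varphi(k))$. In $\mathbf R^n$ it can: given exact projections and a Lipschitz constant, a summable perturbation of the fixed-step CQ algorithm attains the rate $O(1/k^2)$ with a dimension-free constant. The least total size of such a perturbation, relative to the initial distance from the solutions, has worst-case order between $\sqrt n$ and $\sqrt{n\log n}$. In infinite dimensions, with boundedly many projections per iteration, we find the exact order of the total size needed during the first $N$ iterations. It is $\sqrt{\log N/\log\log N}$ for the rate $k^{-2}$, and $\sqrt{\log\log N}$ for each rate $k^{-\kappa}$ with $1<\kappa<2$.

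**Keywords:** multiple-sets split feasibility problem; CQ algorithm; bounded perturbation; acceleration; lower bound

**MSC:** 47J25; 90C25; 90C60

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C_i\subset\mathcal H_1$ and $Q_j\subset\mathcal H_2$ be nonempty closed convex sets. The Multiple-sets Split Feasibility Problem (MSSFP) asks for

$$x^*\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rQ_j. \tag{1}$$

Byrne's CQ algorithm [1] and its extension by Censor et al. [2] have the form

$$x^{k+1}=P_\Omega(x^k-\alpha\nabla p(x^k)). \tag{2}$$

In [1], $t=r=1$, $\Omega=C$ and $p(x)=\frac12\operatorname{dist}(Ax,Q)^2$. In [2], $p$ is a weighted sum of squared distances to all the sets. For the usual step size, $p(x^k)-\min_\Omega p=o(1/k)$.

When $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$ for convex functions $c_i,q_j$, one can follow Yang [3] and project onto

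$$C_i^k=\{x: c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad Q_j^k=\{y:q_j(Ax^k)+\langle\eta_j^k,y-Ax^k\rangle\le0\},$$

where $\xi_i^k\in\partial c_i(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$. Put $f_k(x)=\frac12\sum_j\beta_j\operatorname{dist}(Ax,Q_j^k)^2$ with $\beta_j>0$, and let $[k]$ run cyclically through $1,\dots,t$. Li and Zhang [4] studied two perturbed algorithms of this kind. The first uses the self-adaptive step size of López et al. [5]:

$$x^{k+1}=P_{C^k_{[k]}}(x^k-\alpha_k\nabla f_k(x^k)+e^k),\qquad \alpha_k=\frac{\rho_kf_k(x^k)}{\|\nabla f_k(x^k)\|^2}. \tag{3}$$

Here $\inf_k\rho_k(4-\rho_k)>0$, and we set $\alpha_k=0$ if the gradient vanishes. The second is

$$\bar x^k=P_{C^k_{[k]}}(x^k-\alpha_k\nabla f_k(x^k)+e_1^k),\qquad x^{k+1}=P_{C^k_{[k]}}(x^k-\alpha_k\nabla f_k(\bar x^k)+e_2^k), \tag{4}$$

where an Armijo line search provides $\alpha_k\le\gamma$ with $\alpha_k\|\nabla f_k(x^k)-\nabla f_k(\bar x^k)\|\le\mu\|x^k-\bar x^k\|$, for fixed $\gamma>0$ and $\mu\in(0,1)$.

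Li and Zhang proved weak convergence under summable perturbations, in the spirit of [6–8]. They then took inertial terms as the perturbations, with the aim of accelerating the algorithms. Summability of inertial terms has been a common hypothesis since Alvarez and Attouch [9].

Such theorems show that convergence survives the perturbation. They leave open the question that motivates them: *can a bounded perturbation improve the convergence rate, and how much perturbation does a given improvement require?*

Bargetz et al. [10] showed that rates are essentially preserved under summable perturbations. Reem and De Pierro [11] studied errors in methods already accelerated in the sense of Nesterov [12], and Censor et al. [13] compared such methods with superiorization. To our knowledge, the question above has not been answered.

Let $R$ be the initial distance from the solution set, and let $B_N$ be the total size of the perturbations in the first $N$ iterations. All rates below refer to squared residuals. The lower bounds concern deterministic rules that access the sets through projections (Definition 2), and they apply to (3), (4) and Byrne's algorithm. The matching upper bounds concern (2), with exact projections and a known Lipschitz constant.

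* **In infinite dimensions, bounded perturbations give no worst-case improvement on $o(1/k)$.** This holds even if the rule computes any finite number of extra projections per iteration (Theorem 4).
* **In $\mathbf R^n$, a bounded perturbation gives the rate $O(1/k^2)$**, with an absolute constant and $B_\infty=O(\sqrt{n\log n})R$ (Theorems 1 and 2). For $n\ge3$, every uniform rate $o(1/k)$ requires $B_\infty\ge\sqrt n\,R/12$ on some problem (Theorem 5).
* **The cost in infinite dimensions has an exact order.** With boundedly many projections per iteration, the rate $k^{-2}$ costs $B_N\asymp R\sqrt{\log N/\log\log N}$ in the worst case. A rate $k^{-\kappa}$ with $1<\kappa<2$ costs $B_N\asymp R\sqrt{\log\log N}$ (Theorems 1 and 6).

Theorem 3 gives a finite-dimensional acceleration of (3) and (4) themselves, for the best iterate and using only subgradients.

The proofs build on several earlier ideas. Finite length of self-contracted sequences comes from [14,15]. It was applied to unaccelerated gradient methods in [16,17], and [17] also uses separated scales to bound path lengths from below. Projection onto cuts is familiar from [18,19]. We use the convex body chasing theorem of Bubeck et al. [20] and the coordinate-by-coordinate adversary of Friedman and Linial [21]. Resisting oracles are due to Nemirovsky and Yudin [22], and the splitting of a chain into odd and even links follows Woodworth and Srebro [23].

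Section 2 collects the tools. Section 3 constructs the accelerating perturbations, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space. For a nonempty closed convex set $K$, $x\in\mathcal H$ and $z\in K$, we use the standard inequalities [24]

$$\langle x-P_Kx,z-P_Kx\rangle\le0,\qquad \|P_Kx-z\|^2\le\|x-z\|^2-\|x-P_Kx\|^2. \tag{5}$$

**Definition 1.** *Let $b_k$ be the sum of the norms of the perturbation vectors used in iteration $k$. The* cost *of the first $N$ iterations is $B_N=\sum_{k<N}b_k$. The perturbation is* bounded *if $B_\infty<\infty$.*

This agrees with the usual form $\lambda_kv_k$, where $\lambda_k\ge0$ is summable and $v_k$ is bounded.

**Lemma 1.** *Let $K_1\supset K_2\supset\cdots$ be closed convex sets containing $x^*$. Let $z^{i+1}=P_{K_{i+1}}z^i$ and $R=\|z^0-x^*\|$. Then $\|z^i-x^*\|$ is nonincreasing and $\sum_i\|z^{i+1}-z^i\|^2\le R^2$. If $\mathcal H=\mathbf R^n$, then $\sum_i\|z^{i+1}-z^i\|\le c(n)R$, where $c(n)$ depends only on $n$.*

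**Proof.** The first two claims follow from (5). For $l>i$ we have $z^l\in K_{i+1}$, so $\|z^{i+1}-z^l\|\le\|z^i-z^l\|$. Thus the sequence is self-contracted. By [15, Theorem 3.3], the length of a self-contracted sequence in $\mathbf R^n$ is at most a dimensional constant times its diameter. Here the diameter is at most $2R$. □

**Lemma 2.** *Let closed convex sets $K_1\supset K_2\supset\cdots$ in $\mathbf R^n$, each with nonempty interior, be revealed one at a time. Suppose they contain an unknown point at distance $R$ from $z^0$. There is a deterministic rule, not using $R$, that chooses $z^i\in K_i$ on seeing $K_i$, with*

$$\|z^i-z^0\|\le4R,\qquad \sum_i\|z^{i+1}-z^i\|\le c\sqrt{n\log(n+1)}\,R,$$

*where $c$ is absolute.*

**Proof.** Bubeck et al. [20] give a deterministic online rule for nested convex bodies in Euclidean $\mathbf R^n$. It selects a point in each body, and its total movement is at most $\chi=O(\sqrt{n\log(n+1)})$ times the distance from its starting point to the latest body.

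Start with $\varrho=0$ and stay at $z^0$ while $z^0\in K_i$. Whenever $\operatorname{dist}(z^0,K_i)>\varrho/2$, reset $\varrho=4\operatorname{dist}(z^0,K_i)$ and restart the rule of [20] from $z^0$. Give it the convex bodies $K_i\cap\{x:\|x-z^0\|\le\varrho\}$.

The movement for one value of $\varrho$, including the return to $z^0$, is at most $(\chi+1)\varrho$. Successive values of $\varrho$ at least double and never exceed $4R$, so their sum is at most $8R$. □

## 3. Algorithms and Their Convergence

### 3.1. The CQ Algorithm with Fixed Step Size

We make the following assumptions. They do not require (1) to be consistent.

**(A1)** $\Omega\subset\mathcal H$ is closed and convex, $x^0\in\Omega$, and $p:\mathcal H\to\mathbf R$ is convex with $L$-Lipschitz gradient, where $L>0$ is known.

**(A2)** $S=\operatorname{argmin}_\Omega p$ is nonempty.

Write $p^*=\min_\Omega p$, $x^*=P_Sx^0$, $R=\|x^0-x^*\|$ and $T=P_\Omega(I-L^{-1}\nabla p)$. The descent lemma and (5) give

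$$p(Tx)\le p(x)-\tfrac L2\|Tx-x\|^2\qquad(x\in\Omega). \tag{6}$$

The perturbations are computed in stages. Each stage runs Nesterov's method in the form of [25,26]. Given $z\in\mathcal H$ and $m\ge1$, put $y_0=w_0=z$. For $i=0,\dots,m-1$, set $\theta_i=2/(i+2)$ and

$$u_i=(1-\theta_i)y_i+\theta_iw_i,\quad w_{i+1}=P_\Omega\Big(w_i-\frac{i+1}{2L}\nabla p(u_i)\Big),\quad y_{i+1}=(1-\theta_i)y_i+\theta_iw_{i+1}.$$

Let $w$ be the first of $w_1,\dots,w_m$ at maximal distance from $z$. Define

$$\operatorname{Stage}(z,m)=(y,D),\qquad y=y_m,\qquad D=\{x:3\langle w-z,x-z\rangle\ge\|w-z\|^2\}.$$

The next lemma shows that a stage that moves far also produces a deep cut.

**Lemma 3.** *If $(y,D)=\operatorname{Stage}(z,m)$, then $y\in\Omega$ and*

*(i) $p(y)-p(x)\le2L\|x-z\|^2/m^2$ for every $x\in\Omega$;*

*(ii) $S\subset\operatorname{int}D$ and $\|y-z\|\le3\operatorname{dist}(z,D)$.*

**Proof.** Since $\theta_0=1$, each $y_i$ with $i\ge1$ is a convex combination of $w_1,\dots,w_i\in\Omega$. Let $\ell\le p$ be the linearization of $p$ at $u_i$. The descent lemma gives

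$$p(y_{i+1})\le(1-\theta_i)p(y_i)+\theta_i\Big[\ell(w_{i+1})+\frac L{i+1}\|w_{i+1}-w_i\|^2\Big].$$

The point $w_{i+1}$ minimizes $\ell+\frac L{i+1}\|\cdot-w_i\|^2$ over $\Omega$. Hence, for $x\in\Omega$, the bracket is at most $p(x)+\frac L{i+1}(\|x-w_i\|^2-\|x-w_{i+1}\|^2)$. Subtract $p(x)$, multiply by $(i+1)(i+2)/(2L)$ and sum to obtain

$$\frac{i(i+1)}{2L}\big(p(y_i)-p(x)\big)+\|x-w_i\|^2\le\|x-z\|^2 .$$

This proves (i).

For $x\in S$, it gives $\|x-w\|\le\|x-z\|$, that is, $2\langle w-z,x-z\rangle\ge\|w-z\|^2$. Thus $x\in\operatorname{int}D$; note that $D=\mathcal H$ if $w=z$. Finally, $\|y-z\|\le\|w-z\|=3\operatorname{dist}(z,D)$. □

The following algorithm uses the output of a stage only when the target rate may otherwise be lost.

---

**Algorithm 1** (The CQ algorithm with an accelerating perturbation)

Fix $\kappa\in(1,2]$. Put $z^0=x^0$, $K_0=\mathcal H$ and $i=0$. Stage $j=0,1,\dots$ occupies the iterations $k=2^j-1,\dots,2^{j+1}-2$.

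1. Compute $(y,D)=\operatorname{Stage}(z^i,2^j)$, taking one inner step per iteration.
2. Put $z=P_{K_i\cap D}z^i$ and $d=\|z-z^i\|$. *Accept* the stage if $j=0$ or
$$2^{\kappa j}(d_{i-1}+d)^2>4^{j_{i-1}}(d_0^2+\dots+d_{i-1}^2+d^2). \tag{7}$$
On acceptance, set $j_i=j$, $y^i=y$, $d_i=d$, $z^{i+1}=z$ and $K_{i+1}=K_i\cap D$, and increase $i$ by one.
3. In each iteration of the stage, set
$$x^{k+1}=T(x^k+e^k).$$
Here $e^k=y-x^k$ in the last iteration of an accepted stage, and $e^k=0$ otherwise.

---

Each iteration evaluates $\nabla p$ and $P_\Omega$ twice. The first $N$ iterations also need $O(\log N)$ projections onto intersections of $O(\log N)$ stored half-spaces.

**Theorem 1.** *Assume (A1) and (A2). Algorithm 1 has the following properties.*

*(i) $p(x^k)-p^*\le320LR^2/k^\kappa$ for all $k\ge1$.*

*(ii) There is a constant $c_\kappa$, depending only on $\kappa$, such that for $N\ge16$,*

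$$B_N\le c_\kappa R\begin{cases}\sqrt{\log N/\log\log N},&\kappa=2,\\ \sqrt{\log\log N},&1<\kappa<2.\end{cases}$$

*(iii) $\{x^k\}$ converges weakly to a point of $S$.*

*(iv) If $\mathcal H=\mathbf R^n$, then $B_\infty$ and $\sum_k\|x^{k+1}-x^k\|$ are at most $c(n,\kappa)R$. In particular, the perturbation is bounded.*

**Proof.** By Lemma 3, every set $K_i\cap D$ contains $S$. Lemma 1 therefore shows that at every stage, accepted or not,

$$\|z^i-x^*\|\le R,\qquad d_0^2+\dots+d_{i-1}^2+d^2\le R^2. \tag{8}$$

(i) Let $\hat y_j$ be the last accepted point at the end of stage $j$. We claim that

$$p(\hat y_j)-p^*\le20LR^22^{-\kappa j}. \tag{9}$$

By Lemma 3(i), the output $y$ of stage $j$ satisfies $p(y)-p^*\le2LR^24^{-j}$. This settles the accepted case.

If the stage is rejected, then $\hat y_j=y^{i-1}$, and Lemma 3(ii) gives $\|y-z^{i-1}\|\le3d+d_{i-1}$. Apply Lemma 3(i) to stage $j_{i-1}$ with comparison point $y$. The failure of (7), together with (8), yields

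$$p(y^{i-1})-p(y)\le18L(d_{i-1}+d)^24^{-j_{i-1}}\le18LR^22^{-\kappa j}.$$

This proves (9).

For $2^{j+1}-1\le k\le2^{j+2}-2$, the point $x^k$ is obtained from $\hat y_j$ by iterating $T$. Since $2^j>k/4$, assertion (i) follows from (6) and (9).

(ii) Let $\ell_i$ be the length of the path $y^i,Ty^i,T^2y^i,\dots$ followed before the next acceptance. If there is no next acceptance, then $y^i\in S$ by (9), so $\ell_i=0$. Otherwise the path has at most $2^{j_{i+1}+1}$ steps. The Cauchy–Schwarz inequality, (6), and (9) with $j=j_{i+1}-1$ give

$$\ell_i^2\le160R^2\,2^{-(\kappa-1)(j_{i+1}-1)}.$$

Hence $\sum_i\ell_i\le c'_\kappa R$.

The first perturbation has norm at most $3d_0$. For $i\ge1$, the perturbation that leads to $y^i$ has norm at most

$$\ell_{i-1}+\|y^{i-1}-z^{i-1}\|+d_{i-1}+\|z^i-y^i\|\le\ell_{i-1}+4d_{i-1}+3d_i .$$

Let $I$ index the last acceptance in the first $N$ iterations. Then

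$$B_N\le7\sum_{i\le I}d_i+c'_\kappa R,\qquad j_I\le J:=\log_2N. \tag{10}$$

Suppose first that $\kappa<2$. Since $(d_{i-1}+d_i)^2\le2(d_{i-1}^2+d_i^2)$, condition (7) implies $\kappa j_i>2j_{i-1}-1$. Equivalently,

$$j_i-\frac1{2-\kappa}>\frac2\kappa\Big(j_{i-1}-\frac1{2-\kappa}\Big).$$

As $j_i\ge i$, it follows that $I+1=O_\kappa(\log J)$. By (8), $\sum_{i\le I}d_i\le R\sqrt{I+1}$, which gives the bound.

Now let $\kappa=2$. Put $\Delta=\frac14\log_2J$, $r_i=(d_0^2+\dots+d_i^2)^{1/2}$ and $r_{-1}=0$. If $i\ge1$ and $j_i-j_{i-1}\le\Delta$, then (7) gives $0<r_i<2^\Delta(d_{i-1}+d_i)$. Consequently,

$$d_i\le2^\Delta\frac{(d_{i-1}+d_i)^2}{r_i}\le2^{\Delta+1}\frac{r_i^2-r_{i-2}^2}{r_i}\le2^{\Delta+2}(r_i-r_{i-2}).$$

These terms sum to at most $2^{\Delta+3}R=8J^{1/4}R$. There are at most $1+J/\Delta$ other indices $i\le I$, and by (8) their terms sum to at most $R\sqrt{1+J/\Delta}$. Together with (10), this proves (ii).

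(iii) If finitely many stages are accepted, then $x^k$ is eventually constant and in $S$. Otherwise $\|y^i-z^i\|\le3d_i\to0$ and $p(y^i)\to p^*$, so all weak cluster points of $\{z^i\}$ lie in $S$. Since $\{z^i\}$ is Fejér monotone with respect to $S$, it converges weakly [24]. Between acceptances, $x^k$ is within $\ell_i+3d_i\to0$ of $z^i$, so it has the same weak limit.

(iv) Lemma 1 gives $\sum_id_i\le c(n)R$, and (10) then bounds $B_\infty$. The length of $\{x^k\}$ is at most $B_\infty+\sum_i\ell_i$. □

A different choice of the points $z^i$ gives nearly optimal dependence on the dimension.

**Theorem 2.** *Assume (A1) and (A2), with $\mathcal H=\mathbf R^n$. Modify Algorithm 1 by accepting every stage and choosing $z^{i+1}\in K_{i+1}$ by Lemma 2. Then, for an absolute constant $c$,*

$$p(x^k)-p^*\le\frac{800LR^2}{k^2}\quad(k\ge1),\qquad B_\infty+\sum_k\|x^{k+1}-x^k\|\le c\sqrt{n\log(n+1)}\,R.$$

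**Proof.** Lemma 3(ii) gives $x^*\in\operatorname{int}K_i$, so Lemma 2 applies. Now $j_i=i$ and $\|z^i-x^*\|\le5R$. Thus $p(y^i)-p^*\le50LR^24^{-i}$. As in Theorem 1, this gives the rate and the bound $\ell_i^2\le400R^22^{-i}$.

Put $d_i=\|z^{i+1}-z^i\|$. Since $z^{i+1}$ lies in the set $D$ of stage $i$, we still have $\|y^i-z^i\|\le3d_i$. Therefore $B_\infty\le7\sum_id_i+\sum_i\ell_i$, and the length is at most $B_\infty+\sum_i\ell_i$. Lemma 2 completes the proof. □

**Remark 1.** *Theorems 1 and 2 use only (A1) and (A2). They therefore give $O(1/k^2)$ first-order methods with iterates of finite length for every solvable smooth convex problem in $\mathbf R^n$. The rule of Lemma 2 needs no further evaluations of $\nabla p$ or $P_\Omega$, but we make no claim about its arithmetic cost.*

### 3.2. The Relaxed Algorithms

Let $V(x)=\max\{0,\max_ic_i(x),\max_jq_j(Ax)\}$ be the constraint violation.

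**Theorem 3.** *Let $\mathcal H_1=\mathbf R^n$ and let (1) be consistent. Suppose that $\partial c_i$ and $\partial q_j$ are nonempty everywhere and bounded on bounded sets. Then each of (3) and (4) admits a bounded perturbation, requiring no additional evaluations of the level functions or their subgradients, for which $\sum_kV(x^k)<\infty$. In particular,*

$$\min_{l\le k}V(x^l)^2=o(1/k^2).$$

**Proof.** We retain all the half-spaces generated. Put $K_0=\mathbf R^n$ and

$$K_{k+1}=K_k\cap C^k_{[k]}\cap\bigcap_jA^{-1}(Q_j^k),\qquad x^{k+1}=P_{K_{k+1}}x^k,\qquad s_k=\|x^{k+1}-x^k\|.$$

Each $K_k$ contains the solutions of (1). By Lemma 1, $\{x^k\}$ is bounded and $\sum_ks_k<\infty$. Also $x^{k+1}\in C^k_{[k]}$, $f_k(x^{k+1})=0$ and $\nabla f_k(x^{k+1})=0$.

The sequence satisfies (3) with $e^k=x^{k+1}-x^k+\alpha_k\nabla f_k(x^k)$. Convexity gives $f_k(x^k)\le\|\nabla f_k(x^k)\|s_k$, so $\|e^k\|\le5s_k$.

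It satisfies (4) with $e_1^k=0$ and $e_2^k=x^{k+1}-x^k+\alpha_k\nabla f_k(\bar x^k)$. The gradient of $f_k$ has Lipschitz constant $L'=\|A\|^2\sum_j\beta_j$. Hence $\|\bar x^k-x^{k+1}\|\le(1+\gamma L')s_k$, and $\|e_2^k\|\le(1+\gamma L'(1+\gamma L'))s_k$. Both perturbations are therefore bounded.

Let $G$ bound the subgradients of the $c_i$ on a ball containing the iterates, and those of the $q_j$ on its image under $A$. From $x^{k+1}\in K_{k+1}$ we get $q_j(Ax^k)\le G\|A\|s_k$ and $c_{[k]}(x^k)\le Gs_k$. Every index occurs among $[k],\dots,[k+t-1]$, so $c_i(x^k)\le G(s_k+\dots+s_{k+t-1})$ for all $i$. Summing over $k$ proves the theorem. □

## 4. The Limits of Bounded Perturbations

### 4.1. Perturbed Projection Methods

All our lower bounds use problems with $t=r=1$, $A=I$, $C\cap Q\neq\emptyset$ and $x^0=0\in C$. Put

$$R=\operatorname{dist}(0,C\cap Q),\qquad E(x)=\operatorname{dist}(x,C)^2+\operatorname{dist}(x,Q)^2,\qquad E_k=\min_{l\le k}E(x^l).$$

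Let $\mathcal N(K)$ be the convex cone generated by the vectors $y-P_Ky$, $y\in\mathcal H$.

**Definition 2.** *A* perturbed projection method *is a deterministic procedure, defined on all these problems, that accesses $C$ and $Q$ only through finitely many evaluations of $P_C$ and $P_Q$ per iteration. Its iterates and perturbation sizes $b_k$ satisfy*

$$x^{k+1}=x^k+e^k-g_C^k-g_Q^k,\qquad \|e^k\|\le b_k,\quad g_C^k\in\mathcal N(C),\quad g_Q^k\in\mathcal N(Q), \tag{11}$$

*and there is a constant $\Gamma\ge1$, independent of the problem, such that*

$$\sum_{k<N}\|g_Q^k\|^2\le\Gamma^2(R+B_N)^2\qquad\text{for all }N. \tag{12}$$

The perturbations may point in any direction and depend on the entire history. Their summability is not assumed.

For the relaxed algorithms, take $\beta_1=1$ and the level functions $\operatorname{dist}(\cdot,C)$ and $\operatorname{dist}(\cdot,Q)$, with subgradient $0$ on the sets. Their values and subgradients are computable from the projections.

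**Lemma 4.** *Algorithms (3) and (4), and Byrne's algorithm with $\sup_k\alpha_k<2$, are perturbed projection methods whenever their perturbations are computed as in Definition 2. Perturbations may be placed inside the projections, or added to $x^k$ before the step.*

**Proof.** Let $C'$ and $Q'$ be the sets used in the step, exact or relaxed, and let $f=\frac12\operatorname{dist}(\cdot,Q')^2$. Since $\mathcal N(C')\subset\mathcal N(C)$ and $\mathcal N(Q')\subset\mathcal N(Q)$, the form (11) holds.

Put $z=P_{C\cap Q}0$. For (12) it suffices to find constants $\eta>0$ and $\Gamma_0\ge1$ with

$$\|x^{k+1}-z\|^2+\eta\|g_Q^k\|^2\le(\|x^k-z\|+\Gamma_0b_k)^2. \tag{13}$$

Indeed, induction then gives $\|x^N-z\|^2+\eta\sum_{k<N}\|g_Q^k\|^2\le(R+\Gamma_0B_N)^2$.

A perturbation added before the step, or inside the last projection, changes the corresponding distance to $z$ by at most its norm. We therefore need only consider a step from an arbitrary point $w$, with no perturbation other than $e_1$ in (4). By (5), $\langle\nabla f(y),y-z\rangle\ge\|\nabla f(y)\|^2$ for all $y$.

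For the step $x'=P_{C'}(w-g)$ with $g=\alpha\nabla f(w)$ and $\alpha>0$, this gives

$$\|x'-z\|^2\le\|w-z\|^2-(2/\alpha-1)\|g\|^2 .$$

This covers Byrne's algorithm. It also covers (3), because $f=\frac12\|\nabla f\|^2$ implies $\alpha_k\in\{0,\rho_k/2\}$, and the case $\alpha_k=0$ is immediate.

For (4), let $\bar x=P_{C'}(w-\alpha\nabla f(w)+e_1)$, $g=\alpha\nabla f(\bar x)$ and $x'=P_{C'}(w-g)$. As in [4], (5) gives

$$\|x'-z\|^2\le\|w-z\|^2-\|x'-\bar x\|^2-\|\bar x-w\|^2+2\langle w-\bar x-g,x'-\bar x\rangle-2\langle g,\bar x-z\rangle .$$

By (5) and the line search, the first inner product is at most $(\mu\|w-\bar x\|+\|e_1\|)\|x'-\bar x\|$. The second is at least $\|g\|^2/\gamma$. Maximizing over $\|x'-\bar x\|$ and $\|w-\bar x\|$, we obtain

$$\|x'-z\|^2+\frac2\gamma\|g\|^2\le\|w-z\|^2+\frac{\|e_1\|^2}{1-\mu^2}.$$

This proves (13). □

In particular, Definition 2 covers the inertial schemes of [4, Section 4.2].

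### 4.2. Rules with Any Finite Number of Projections per Iteration

The idea is to reveal the coordinates of a solution one at a time. Each is enforced by a constraint so flat that projection steps cannot correct it before the next deadline. The perturbation must then pay for each coordinate separately.

**Lemma 5.** *Fix a perturbed projection method and a positive sequence $\varphi(k)=o(1/k)$. Let $a_j,W_j>0$, with $j$ ranging over $\{1,\dots,J\}$ or over all positive integers, and let $\sum_ja_j^2<\infty$. Suppose that $\dim\mathcal H\ge J+2$ in the first case and $\dim\mathcal H=\infty$ in the second. Then there are a problem with $C$ a hyperplane and $0<R^2\le1+\sum_ja_j^2$, and integers $0=k_0<k_1<\cdots$, such that for each $j$,*

$$E_{k_j}\le W_j\varphi(k_j)\ \text{ and }\ R+B_{k_j}\le W_j\quad\Longrightarrow\quad B_{k_j}-B_{k_{j-1}}\ge a_j/4. \tag{14}$$

**Proof.** Let $h,\tau,u_1,u_2,\dots$ be the coordinate functionals of an orthonormal family, and put $C=\{h=0\}$. We construct $Q$ while running the method. Queries to $P_C$ are answered truthfully. Every iterate, including $x^0$, is treated as an extra query to $P_Q$.

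We maintain a nondegenerate closed interval $U$, initially $[0,1]$, and a set $\tilde Q$, initially $\{h\ge0\}$. The set is changed only by adding cuts $h\ge\varepsilon\psi$, where $\varepsilon>0$ and $\psi$ is an affine function of $\tau$ or of one $u_j$.

Every answer to a query to $P_Q$ will have $h>0$. Hence the finitely many earlier answers satisfy a new cut once $\varepsilon$ is small enough. We always choose $\varepsilon$ this small.

*Answering a query $y$.* Let $q=P_{\tilde Q}y$. Shrink $U$ so that $\tau(q)\notin U$. Choose an affine function $\psi$ of $\tau$ that is nonpositive on $U$ and positive at $\tau(q)$. Let $q_\varepsilon$ be the projection of $y$ onto $\tilde Q\cap\{h\ge\varepsilon\psi\}$.

Increasing the $h$-coordinate of $q$ by $\varepsilon\psi(\tau(q))$ gives a point of this set. Thus (5) implies

$$\|q_\varepsilon-q\|^2\le\|y-q_\varepsilon\|^2-\|y-q\|^2\to0\qquad(\varepsilon\to0).$$

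For small $\varepsilon$ we therefore have $h(q_\varepsilon)\ge\varepsilon\psi(\tau(q_\varepsilon))>0$. Add this cut and answer $q_\varepsilon$.

*Revealing coordinate $j$.* After the query $x^{k_{j-1}}$ has been answered, choose $\sigma_j\in\{-1,1\}$ with $\sigma_ju_j(x^{k_{j-1}})\le0$. The answers so far determine $E_{k_{j-1}}$. This number is positive, because no answer lies in $C$. Add the cut

$$h\ge\varepsilon_j(a_j-\sigma_ju_j),\qquad \varepsilon_j=\frac{a_j}{4\Gamma W_j\sqrt{k_j}}. \tag{15}$$

Here $k_j>k_{j-1}$ is chosen so large that $\varepsilon_j\le1$, all earlier answers satisfy (15), and

$$W_j\varphi(k_j)<\min\{E_{k_{j-1}},\ \varepsilon_j^2a_j^2/16\}. \tag{16}$$

This is possible because $k\varphi(k)\to0$.

*The final problem.* Let $Q$ be the intersection of all the sets $\tilde Q$. It contains the point with $h=0$, with $\tau$ in all the intervals $U$, with $u_j=\sigma_ja_j$ for every revealed $j$, and with no other component. Thus $R^2\le1+\sum_ja_j^2$.

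Every answer belongs to $Q$ and is the projection of its query onto a superset of $Q$. It is therefore the projection onto $Q$, and the simulated run is the true run on $(C,Q)$. In particular, every iteration of the simulation terminates. Also $R>0$, since $E_0>0$.

*Proof of (14).* Assume its hypotheses, and choose $l\le k_j$ with $E(x^l)=E_{k_j}$. By (16), $l>k_{j-1}$. The function $\varepsilon_j(a_j-\sigma_ju_j)-h$ is $\sqrt2$-Lipschitz and nonpositive on $Q$. Hence

$$\varepsilon_j\big(a_j-\sigma_ju_j(x^l)\big)\le|h(x^l)|+\sqrt2\operatorname{dist}(x^l,Q)\le2\sqrt{E(x^l)}<\varepsilon_ja_j/2 .$$

So $\sigma_ju_j$ increases by more than $a_j/2$ between iterations $k_{j-1}$ and $l$.

The two vectors whose only nonzero components are $h=\varepsilon_j$ and $u_j=\pm1$ are recession directions of $Q$. By (5), they have nonpositive inner product with every $g\in\mathcal N(Q)$. Thus $|u_j(g)|\le\varepsilon_j\|g\|$ on $\mathcal N(Q)$. Moreover, $u_j$ vanishes on $\mathcal N(C)$. From (11), (12) and the Cauchy–Schwarz inequality,

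$$\frac{a_j}2\le B_{k_j}-B_{k_{j-1}}+\varepsilon_j\sqrt{k_j}\,\Gamma(R+B_{k_j})\le B_{k_j}-B_{k_{j-1}}+\frac{a_j}4 .$$

This proves (14). □

**Theorem 4.** *Let $\dim\mathcal H=\infty$. For every perturbed projection method and every positive sequence $\varphi(k)=o(1/k)$, there is a consistent problem on which*

$$B_\infty=\infty\qquad\text{or}\qquad\limsup_{k\to\infty}E_k/\varphi(k)=\infty .$$

*In particular, a method whose perturbations are always bounded cannot have $E_k=O(\varphi(k))$ on every problem, even with a problem-dependent constant.*

**Proof.** Apply Lemma 5 with $a_j=1/j$ and $W_j=j$. If both alternatives fail, then the hypotheses of (14) hold for all large $j$. Summing its conclusion gives $B_\infty=\infty$, a contradiction. □

**Theorem 5.** *Let $\mathcal H=\mathbf R^n$ with $n\ge3$, and let $\varphi(k)=o(1/k)$ be positive. Suppose a perturbed projection method satisfies $E_k\le R^2\varphi(k)$ for all $k\ge1$ on every problem. Then some problem with $R>0$ has $B_\infty\ge\sqrt n\,R/12$.*

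**Proof.** Apply Lemma 5 with $J=n-2$, $a_j=1$ and $W_j=2n$. Then $R\le\sqrt n$. If $B_\infty>n$, we are done. Otherwise the hypotheses of (14) hold for every $j$, so

$$B_\infty\ge(n-2)/4\ge n/12\ge\sqrt n\,R/12 .$$

□

### 4.3. Rules with Boundedly Many Projections per Iteration

**Theorem 6.** *Let $\dim\mathcal H=\infty$, $\kappa\in(1,2]$ and $\Lambda\ge1$. Suppose a perturbed projection method makes at most $M\ge1$ evaluations of $P_C$ and $P_Q$ per iteration, and satisfies*

$$E_k\le\Lambda R^2/k^\kappa\qquad(1\le k\le N)$$

*on every problem. If $N\ge N_0$, then there is a problem, with $C$ and $Q$ closed affine subspaces and $R>0$, on which*

$$B_N\ge cR\begin{cases}\sqrt{\log N/\log\log N},&\kappa=2,\\ \sqrt{\log\log N},&1<\kappa<2.\end{cases}$$

*The constants $c>0$ and $N_0$ depend only on $\kappa,\Lambda,M,\Gamma$.*

**Proof.** For an integer $J\ge1$, put $a=\Lambda(48M)^2J$ and

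$$k_1=\big\lceil(16\Gamma J\sqrt{2a})^{\kappa/(\kappa-1)}\big\rceil,\qquad k_{j+1}=\big\lceil(ak_j^2)^{1/\kappa}\big\rceil,\qquad m_j=Mk_j .$$

Then $m_j\ge4$ and $k_j<k_{j+1}\le2ak_j^{2/\kappa}$. Consequently,

$$\frac{\Lambda J}{k_{j+1}^\kappa}\le\frac1{(48m_j)^2},\qquad \frac{\sqrt{k_{j+1}}}{m_j}\le\frac1{16\Gamma J}. \tag{17}$$

Also, $\log k_{J+1}$ is $O(J\log(J+1))$ if $\kappa=2$, and $O((2/\kappa)^J\log(J+1))$ if $\kappa<2$. For large $N$ we can thus arrange $k_{J+1}\le N$ with $J$ of order $\log N/\log\log N$ or $\log\log N$, respectively. It suffices to construct a problem with $R=\sqrt J$ and $B_N\ge J/4$.

*The problem.* Let $v_{j,i}$, for $1\le j\le J$ and $1\le i\le4m_j$, be orthonormal vectors to be chosen. Write $x_{j,i}=\langle x,v_{j,i}\rangle$, and put $x_{j,0}=(4m_j)^{-1/2}$. Define

$$C=\{x:x_{j,i}=x_{j,i-1}\text{ for all }j\text{ and even }i\},\qquad Q=\{x:x_{j,i}=x_{j,i-1}\text{ for all }j\text{ and odd }i\}.$$

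Then $0\in C$. The solution $z$ nearest to $0$ has $z_{j,i}=(4m_j)^{-1/2}$, so $R^2=J$.

Count each iterate $x^k$, $k\ge1$, as an extra query. After the $i$-th query is posed, choose the vectors $v_{j,i}$ orthogonal to all queries so far and to all vectors already chosen. Any vectors left at the end of the $N$ iterations are chosen in the same way.

The $i$-th query then has zero coordinates at all positions $(j,l)$ with $l\ge i$. Its projections onto $C$ and $Q$ involve only vectors $v_{j,l}$ with $l\le i$, so they can be returned correctly at that time. The iterate $x^k$ has query number at most $(M+1)k\le2Mk$. Therefore

$$x^k_{j,i}=0\qquad\text{for }k\le k_j,\ i>2m_j. \tag{18}$$

*A test vector.* Fix $j$, write $m=m_j$, and put

$$\omega=m^{-3/2}\sum_{l=1}^{m}l\,(v_{j,2m+2l-1}+v_{j,2m+2l}).$$

Direct computation gives

$$\|\omega\|^2=\frac{(m+1)(2m+1)}{3m^2}\le1,\qquad \langle\omega,z\rangle=\frac{m+1}{2m}\ge\frac12 .$$

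Since $\omega$ lies in the linear subspace $C$, it is orthogonal to $\mathcal N(C)$.

In block $j$, the space $\mathcal N(Q)$ has the orthonormal basis consisting of $v_{j,1}$ and the vectors $(v_{j,2l+1}-v_{j,2l})/\sqrt2$, $1\le l<2m$. Exactly $m$ of the coefficients of $\omega$ along this basis are nonzero, and each equals $m^{-3/2}/\sqrt2$. Hence

$$|\langle\omega,g\rangle|\le\|g\|/m\qquad(g\in\mathcal N(Q)). \tag{19}$$

*The cost of one block.* For every $x$ we have $\sum_{i=1}^{4m}(x_{j,i}-x_{j,i-1})^2\le2E(x)$. The Cauchy–Schwarz inequality gives $(x_{j,i}-z_{j,i})^2\le8mE(x)$ for each $i$. Thus

$$|\langle\omega,x-z\rangle|\le6m\sqrt{E(x)}.$$

By the assumed rate and (17), some $l\le k_{j+1}$ satisfies $E(x^l)\le(48m)^{-2}$. Then $\langle\omega,x^l\rangle\ge3/8$. On the other hand, (18) gives $\langle\omega,x^k\rangle=0$ for $k\le k_j$, so $l>k_j$.

We may assume $B_N\le J$, since otherwise the proof is complete. Then $R+B_N\le2J$. Sum (11) from $k_j$ to $l-1$, and use (12), (19) and (17):

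$$\frac38\le B_{k_{j+1}}-B_{k_j}+\frac{\sqrt{k_{j+1}}}{m}\,2\Gamma J\le B_{k_{j+1}}-B_{k_j}+\frac18 .$$

Summing over $j=1,\dots,J$ gives $B_N\ge J/4=\sqrt J\,R/4$. □

**Remark 2.** *Take $\Omega=C$, $p=\frac12\operatorname{dist}(\cdot,Q)^2$ and $L=1$. By Lemma 4 and Theorem 1(i), Algorithm 1 satisfies the hypotheses of Theorem 6 with $M=4$ and $\Lambda=640$. Both orders in Theorem 1(ii) are therefore optimal. Likewise, Theorem 5 shows that the cost in Theorem 2 is optimal up to a factor $O(\sqrt{\log n})$.*

**Remark 3.** *Theorem 6 requires the rate at every iteration up to $N$. If it is wanted only at one iteration fixed in advance, a single jump of size at most $2R$ to the output of one stage suffices.*

## 5. Conclusions

For deterministic rules that access the sets through projections, the ability of a bounded perturbation to accelerate a CQ algorithm depends on the dimension. In infinite dimensions, summability excludes every worst-case improvement on the rate $o(1/k)$. This applies to the inertial schemes of [4] under their convergence hypotheses, although it does not exclude gains on particular problems. In finite dimensions, a bounded perturbation gives the fixed-step algorithm the full rate $O(1/k^2)$.

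Two questions remain open: whether the factor $\sqrt{\log n}$ between Theorems 2 and 5 can be removed, and whether the lower bounds hold for randomized rules.

## References

1. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
2. Censor, Y.; Elfving, T.; Kopf, N.; Bortfeld, T. The multiple-sets split feasibility problem and its applications for inverse problems. *Inverse Probl.* **2005**, *21*, 2071–2084.
3. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261–1266.
4. Li, Y.; Zhang, Y. Bounded perturbation resilience of two modified relaxed CQ algorithms for the multiple-sets split feasibility problem. *Axioms* **2021**, *10*, 197.
5. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
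6. Censor, Y.; Davidi, R.; Herman, G.T. Perturbation resilience and superiorization of iterative algorithms. *Inverse Probl.* **2010**, *26*, 065008.
7. Jin, W.; Censor, Y.; Jiang, M. Bounded perturbation resilience of projected scaled gradient methods. *Comput. Optim. Appl.* **2016**, *63*, 365–392.
8. Dong, Q.L.; Gibali, A.; Jiang, D.; Tang, Y. Bounded perturbation resilience of extragradient-type methods and their applications. *J. Inequal. Appl.* **2017**, *2017*, 280.
9. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
10. Bargetz, C.; Reich, S.; Zalas, R. Convergence properties of dynamic string averaging projection methods in the presence of perturbations. arXiv:1703.07803.
11. Reem, D.; De Pierro, A. A new convergence analysis and perturbation resilience of some accelerated proximal forward-backward algorithms with errors. arXiv:1508.05631.
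12. Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* **1983**, *27*, 372–376.
13. Censor, Y.; Petra, S.; Schnörr, C. Superiorization vs. accelerated convex optimization: The superiorized/regularized least-squares case. arXiv:1911.05498.
14. Manselli, P.; Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* **1991**, *38*, 211–227.
15. Daniilidis, A.; David, G.; Durand-Cartagena, E.; Lemenant, A. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* **2015**, *25*, 1211–1239.
16. Böhm, A.; Daniilidis, A. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201.
17. Gupta, C.; Balakrishnan, S.; Ramdas, A. Path length bounds for gradient descent and flow. arXiv:1908.01089.
18. Solodov, M.V.; Svaiter, B.F. A hybrid projection-proximal point algorithm. *J. Convex Anal.* **1999**, *6*, 59–70.
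19. Lemaréchal, C.; Nemirovskii, A.; Nesterov, Y. New variants of bundle methods. *Math. Program.* **1995**, *69*, 111–147.
20. Bubeck, S.; Klartag, B.; Lee, Y.T.; Li, Y.; Sellke, M. Chasing nested convex bodies nearly optimally. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2020; pp. 1496–1508.
21. Friedman, J.; Linial, N. On convex body chasing. *Discrete Comput. Geom.* **1993**, *9*, 293–321.
22. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
23. Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.
24. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
25. Auslender, A.; Teboulle, M. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* **2006**, *16*, 697–725.
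26. Lan, G. An optimal method for stochastic composite optimization. *Math. Program.* **2012**, *133*, 365–397.
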